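# A SHORT PROOF OF THE KANG–CHO–ZHOU THEOREM ON ISHIKAWA ITERATIVE SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the following statement. Let $T:D\to X$ be nonexpansive, where $D$ is any subset of a normed linear space $X$, and let $x_n,y_n\in D$ satisfy
$$y_n=(1-s_n)x_n+s_nTx_n,\qquad x_{n+1}=(1-t_n)x_n+t_nTy_n,$$
where

(i) $0\le t_n\le1$ and $\sum_{n=1}^\infty t_n(1-t_n)=\infty$,

(ii) $0\le s_n\le 1$ and $\limsup_{n\to\infty}s_n<1$.

Then $\|x_n-Tx_n\|\to0$ whenever $\{x_n\}$ is bounded. This contains both cases of the main theorem of Kang, Cho and Zhou. The proof rests on one algebraic identity and one induction using convexity. When $\sup_n s_n<1$, it also gives an explicit rate.

*2020 Mathematics Subject Classification:* Primary 47H09; Secondary 47H10, 47J26.

*Key words and phrases:* nonexpansive mapping, Ishikawa iteration, asymptotic regularity, rate of convergence.

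---

Throughout, $D$ is a nonempty subset of a real normed linear space $X$, and $T:D\to X$ is *nonexpansive*: $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in D$. Given numbers $t_n,s_n\in[0,1]$, we call $\{x_n\}$ an *Ishikawa sequence* for $T$, with *intermediate points* $y_n$, if $x_n,y_n\in D$ and
$$y_n=(1-s_n)x_n+s_nTx_n,\qquad x_{n+1}=(1-t_n)x_n+t_nTy_n \tag{1}$$
for all $n\ge1$. The requirement $x_n,y_n\in D$ says only that (1) makes sense. We use the same terms for mappings in any real linear space.

The basic result for general normed spaces dates from 1976 and is due to Ishikawa [7].

**Theorem I.** *Suppose that $0\le t_n\le t<1$, $\sum_{n=1}^\infty t_n=\infty$ and $s_n=0$ for all $n$. Then every bounded Ishikawa sequence for $T$ satisfies $\|x_n-Tx_n\|\to0$.*

Goebel and Kirk [5] recast the argument as an inequality in spaces of hyperbolic type, and Hester and Morales [6] gave another proof. Deng [4] weakened $s_n=0$ to $\sum s_n<\infty$. In 2004, Kang, Cho and Zhou [8, Theorem 1] went further.

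**Theorem KCZ.** *Suppose that $0\le t_n\le t<1$, $\sum_{n=1}^\infty t_n=\infty$, and that either*

(a) *$0\le s_n\le1$, $s_n\to0$ and $\sum_{n=1}^\infty t_ns_n<\infty$, or*

(b) *$s_n$ is a constant $s\in[0,1)$.*

*Then every bounded Ishikawa sequence for $T$ satisfies $\|x_n-Tx_n\|\to0$.*

Their proof treats the two cases separately, and the main step in each is a quoted lemma, taken from [4] for (a) and from [5] for (b). Case (a) also follows from an estimate of Bravo, Cominetti and Pavez-Signé [2, Theorem 1.1] for iterations with errors. That estimate rests on the random walk analysis of Cominetti, Soto and Vaisman [3].

Can one elementary argument replace these tools and cover both cases? We show that it can, and under weaker hypotheses.

**Theorem 1.** *Let $D$ be a nonempty subset of a normed linear space $X$, and let $\{x_n\}$ be a bounded Ishikawa sequence for a nonexpansive mapping $T:D\to X$. Suppose that*

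(i) *$0\le t_n\le1$ and $\sum_{n=1}^\infty t_n(1-t_n)=\infty$,*

(ii) *$0\le s_n\le1$ and $\limsup_{n\to\infty}s_n<1$.*

*Then*
$$\lim_{n\to\infty}\|x_n-Tx_n\|=0.$$

Theorem KCZ is a special case: its hypotheses give $t_n(1-t_n)\ge(1-t)t_n$, hence (i), and each of (a) and (b) implies (ii). Conditions (i) and (ii) were used by Suzuki and Takahashi [9] in uniformly convex Banach spaces. We know of no earlier proof that they suffice in every normed space.

The idea is to run the iteration with two additional real coordinates, which the mapping multiplies by $\lambda$ and $\lambda^{-1}$. Averaging makes their product grow (Lemma 2). On the other hand, the residual plus a multiple of this product stays below a ceiling (Lemma 3), and so little room is left for the residual.

**Lemma 2.** *Let $\lambda>1$ and $c=(\lambda-1)(1-\lambda^{-1})$. If $\theta\in[0,1]$, $\alpha\ge\lambda$, $\beta\le\lambda^{-1}$ and $\alpha\beta\ge1$, then*
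$$(1-\theta+\theta\alpha)(1-\theta+\theta\beta)\ge1+c\,\theta(1-\theta).$$

**Proof.** The left side equals $1+\theta(1-\theta)(\alpha-1)(1-\beta)+\theta(\alpha\beta-1)$. □

**Lemma 3.** *Let $C$ be a subset of a real linear space $E$ and let $S:C\to E$. Let $F:E\times E\to\mathbb R$ be convex in each variable separately, with $F(Sw,Sz)\le F(w,z)$ for $w,z\in C$. Let $\{u_n\}$ be an Ishikawa sequence for $S$ with intermediate points $v_n$. If the four numbers*
$$F(u_n,u_n),\quad F(v_n,u_n),\quad F(u_1,Su_n),\quad F(u_1,Sv_n)$$
*are at most $K$ for all $n\le N$, then $F(u_n,Su_n)\le K$ for all $n\le N$.*

**Proof.** Put $W_n=\{u_1,v_1,\dots,u_n,v_n\}$ and consider the convex function $f_n(z)=\max_{w\in W_n}F(w,z)$. By the recursion (1) for $S$, the set $W_n$ lies in the convex hull of $\{u_1\}\cup S(W_n)$. Hence, for $z\in C$,
$$f_n(Sz)\le\max\Big\{F(u_1,Sz),\ \max_{w\in W_n}F(Sw,Sz)\Big\}\le\max\{F(u_1,Sz),\,f_n(z)\}. \tag{2}$$

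By hypothesis, $f_1(u_1)\le K$. Suppose that $f_n(u_n)\le K$ for some $n\le N$. Using (2) and the convexity of $f_n$ alternately, we find that $f_n\le K$ at the points
$$Su_n,\quad v_n,\quad Sv_n,\quad u_{n+1},$$
in this order. In particular, $F(u_n,Su_n)\le K$. If $n<N$, then $F(u_{n+1},u_{n+1})$ and $F(v_{n+1},u_{n+1})$ are also at most $K$. Thus $f_{n+1}(u_{n+1})\le K$, and the induction continues. □

**The proof of Theorem 1.** After deleting finitely many terms, we have $s_n\le s<1$ for all $n$. Since $\{x_n\}$ is bounded, so are $\{Tx_n\}$, $\{y_n\}$ and $\{Ty_n\}$. Choose $M>0$ with
$$\|x_1-Tx_n\|\le M,\qquad \|x_1-Ty_n\|\le M\qquad(n\ge1), \tag{3}$$
and put $r_n=\|x_n-Tx_n\|$ and $\sigma_N=\sum_{n<N}t_n(1-t_n)$. Fix $\lambda>1$ and let $c$ be as in Lemma 2. We shall show that
$$(1-s)\,r_N\le2M(\lambda-\lambda^{-1})\qquad\text{whenever }c\,\sigma_N\ge1. \tag{4}$$
This suffices, because $\sigma_N\to\infty$ and $\lambda$ may be taken arbitrarily close to $1$.

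Fix $N$ with $c\,\sigma_N\ge1$. Let $E=X\times\mathbb R^2$ and $C=D\times\mathbb R^2$, and define
$$S(x,a,b)=(Tx,\lambda a,\lambda^{-1}b),\qquad F\big((x,a,b),(x',a',b')\big)=\|x-x'\|+ab'.$$
Then $F$ is convex in each variable, and $F(Sw,Sz)\le F(w,z)$ because $T$ is nonexpansive. Run (1) for $S$ from $u_1=(x_1,\delta,1)$, where $\delta>0$ is chosen below. The resulting points $u_n,v_n$ have first coordinates $x_n,y_n$, positive second coordinates, and third coordinates in $(0,1]$.

Write $u_n=(x_n,a_n,b_n)$ and $p_n=a_nb_n$. Then $Sv_n=(Ty_n,\alpha_na_n,\beta_nb_n)$, where
$$\alpha_n=\lambda(1-s_n+s_n\lambda)\ge\lambda,\qquad \beta_n=\lambda^{-1}(1-s_n+s_n\lambda^{-1})\le\lambda^{-1}.$$
Lemma 2 with $(\theta,\alpha,\beta)=(s_n,\lambda,\lambda^{-1})$ gives $\alpha_n\beta_n\ge1$. A second application gives
$$p_{n+1}=(1-t_n+t_n\alpha_n)(1-t_n+t_n\beta_n)\,p_n\ge\big(1+c\,t_n(1-t_n)\big)p_n .$$
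So $\{p_n\}$ is nondecreasing and $p_N\ge(1+c\,\sigma_N)\delta\ge2\delta$. As $p_N$ is proportional to $\delta$, we can choose $\delta$ so that $p_N=2M$, and then $\delta\le M$.

Let $K=\max_{n\le N}(sr_n+\lambda p_n)$, so that $K\ge2M$. For $n\le N$ we have
$$F(u_n,u_n)=p_n\le K,\qquad F(v_n,u_n)=s_nr_n+(1-s_n+s_n\lambda)p_n\le K.$$
By (3), both $F(u_1,Su_n)$ and $F(u_1,Sv_n)$ are at most $M+\delta\le K$. Lemma 3 therefore yields
$$r_n+\lambda^{-1}p_n=F(u_n,Su_n)\le K\qquad(n\le N). \tag{5}$$
Inserting this bound for $r_n$ into the definition of $K$, we get $K\le sK+(\lambda-s\lambda^{-1})p_N$. Together with (5) for $n=N$, this gives
$$(1-s)r_N\le(1-s)K-(1-s)\lambda^{-1}p_N\le(\lambda-\lambda^{-1})p_N,$$
which is (4). □

The estimate (4) already contains a rate of convergence.

**Corollary 4.** *Let $\{x_n\}$ be an Ishikawa sequence for a nonexpansive mapping $T:D\to X$, with $0\le t_n\le1$ and $0\le s_n\le s<1$ for all $n$, and let $M>0$ satisfy (3). If $\sigma_N=\sum_{n<N}t_n(1-t_n)\ge1$, then*
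$$\|x_N-Tx_N\|\le\frac{2\sqrt5\,M}{(1-s)\sqrt{\sigma_N}}.$$

**Proof.** The proof of (4) used only the present hypotheses. Choose $\lambda>1$ so that $c=\lambda+\lambda^{-1}-2$ equals $1/\sigma_N$. Then $(\lambda-\lambda^{-1})^2=c^2+4c\le5/\sigma_N$, and (4) gives the result. □

**Remark 1.** The classical route to Theorem KCZ, through [4, 5, 7], first shows that the residuals have a limit. It then proves an inequality over blocks of consecutive indices, involving $\prod(1-t_k)^{-1}$. Finally it selects a long block, estimates the product, and contradicts boundedness if the limit is positive. In addition, case (a) requires control of error terms, and case (b) requires a passage to the mapping $T((1-s)I+sT)$ and back. The proof above has none of these steps, makes no case distinction, and quotes no result.

**Remark 2.** The closest method is that of Baillon and Bruck [1] and of Cominetti, Soto and Vaisman [3], who treat $s_n=0$. From them comes the idea behind Lemma 3: to estimate all mutual distances of the iterates inductively, starting from the diagonal and from a bound on $\|x_1-Tx_n\|$. In [3] the resulting recursion is solved by means of a random walk and estimated with special functions. The two additional coordinates replace that analysis. For $s_n=0$, the ratio $p_n/p_1$ is the generating function of that walk, so they may be regarded as an algebraic form of the familiar exponential martingale. Also for $s_n=0$, the rate in Corollary 4 is due to [3], with the better constant $1/\sqrt\pi$, which our argument does not recover.

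**Remark 3.** Neither the divergence in (i) nor the strict inequality in (ii) can be omitted from Theorem 1. If $X=\mathbb C$, $Tx=ix$ and $s_n=0$, then
$$|x_{n+1}|^2=\big(1-2t_n(1-t_n)\big)|x_n|^2 .$$
For $x_1\ne0$, the residual $\sqrt2\,|x_n|$ therefore tends to $0$ only if (i) holds. If $X=\mathbb R$, $Tx=-x$ and $s_n=1$, then $x_n=x_1$ and $|x_n-Tx_n|=2|x_1|$ for every choice of $\{t_n\}$.
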